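\documentclass[a4paper]{article}

\title{The Worst Case of the L\"ohne--Schrage Algorithm\\ for Polyhedral Convex Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SetOpt}{\textsc{SetOpt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lex}{\mathrm{lex}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \SetOpt{} of L\"ohne and Schrage minimizes a polyhedral convex set-valued map $F$ with respect to an ordering cone $C$. Its second phase solves at most $k\cdot l$ linear programs, where $k$ is the size of a pre-solution and $l$ is the number of inequalities describing the graph of $F(\cdot)+C$. This bound is shown to be asymptotically attained, including its constant, when the choices left open by the algorithm are made lexicographically. In the examples, $l$ is about $2^d$, although the input consists of $O(d)$ inequalities with coefficients $0,\pm1$ and every enumerated value has $O(d)$ vertices and facets. After a change of coordinates, which also changes the cone and the coefficients, the same number of steps occurs for all rules given by fixed nonconstant smooth scores. Computing the output of the lexicographic variant is PSPACE-hard. In contrast, if facets are scanned in random order, then with high probability the number of linear programs per point is polynomial in the length of the input and the size of the largest enumerated value.
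\\[.2cm]
{\bf Keywords and phrases.} set optimization, worst-case analysis, lower bound, PSPACE-hardness, randomized algorithm
\\[.2cm]
{\bf Mathematics Subject Classification (2020).} 90C29, 90C60, 68Q25
\end{abstract}

\section{Introduction}

This paper is about the cost of minimality in polyhedral convex set optimization. Given are a map $F:\R^n\rightrightarrows\R^q$, whose graph is described by linear inequalities, and a polyhedral ordering cone $C$. The sets
\[ D(x):=F(x)+C \]
are to be made large with respect to inclusion. In the solution concept of Heyde and L\"ohne \cite{HeydeL}, a solution has to attain the infimum and has to consist of minimizers. The algorithm \SetOpt{} of L\"ohne and Schrage \cite{LS} meets the two requirements one after the other. It first computes $k$ points which attain the infimum. It then improves each point $x$ by linear programs which try to push a facet of $D(x)$ outwards. At most $k\cdot l$ such programs are solved, where $l$ is the number of inequalities needed to describe the graph of $D$.

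An attraction of the method is that it never computes these $l$ inequalities. It enumerates only single values $D(x)$. A value with about $l$ facets can of course cause about $l$ linear programs, but one might hope for a much better bound as long as the enumerated values are simple. We show that there is none. If the choices left open in \cite{LS} are made lexicographically, the algorithm can be made to count in binary. It then takes $(1-o(1))\,k\cdot l$ strictly improving steps with $l\approx 2^d$, while the input has $O(d)$ inequalities and each enumerated value has $O(d)$ vertices and facets (Theorem \ref{th_main}). In suitable coordinates, the example also applies whenever facet normals and optimal solutions are ranked by fixed nonconstant smooth functions (Theorem \ref{th_smooth}). The counter can drive an arbitrary Boolean circuit, so the output of the lexicographic variant is PSPACE-hard to compute (Theorem \ref{th_pspace}).

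These are lower bounds for the algorithm, not for the problem, and they cannot be extended to all orders of the facets. With a random order, the number of steps per point is, with high probability, polynomial in the length of the input and the size of the enumerated values, whichever optimal solutions are used (Theorem \ref{th_random}).

The method of \cite{LS} has been extended to unbounded problems in \cite{HeyL,L23b}; a recent field of application is described in \cite{HamelL}. The iteration bound in \cite[Proposition 3.2]{L23b} is again $l$ per point, and our counter applies to that method as well. If an inequality description of the graph of $D$ is available, one linear program per point is enough \cite{L23a}. We know of no earlier lower bound on the number of improving steps.

Our models are results on the simplex method: the exponential examples in \cite{KM,AZ} and the hardness results in \cite{DS,APR,FS}. From Fearnley and Savani \cite{FS} we borrow the idea of a clock which activates two copies of a circuit in turn. The inequalities of our values resemble the cover inequalities of superincreasing knapsack problems, see \cite{LaurentS}. For the analysis of inner approximations of a fixed convex body which are refined along facet normals, see \cite{LBK}.

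\section{Preliminaries}

We use the setting of \cite{LS}. The cone $C=\{y\in\R^q\mid Z^Ty\ge0\}$ is pointed and has interior points, and
\[ \gr F=\{(x,y)\in\R^n\times\R^q\mid Ax+By\ge b\} \]
is given by $m$ inequalities. The polyhedron $\PP:=\bigcup_x D(x)$ is called the {\em upper image}. All instances are assumed to be {\em feasible} and {\em bounded}, that is, $\emptyset\ne\PP\subseteq v+C$ for some $v\in\R^q$. Then $\PP$ and every nonempty {\em value} $D(x)$ are $q$-dimensional, and each of them is the convex hull of its vertices plus $C$. By $l$ we denote the least number of linear inequalities which describe $\gr D$. The vector of all ones is written as $\one$.

A point $\bar x\in\dom F$ is a {\em minimizer} if no value strictly contains $D(\bar x)$. A {\em solution} is a finite set of minimizers whose values have $\PP$ as their closed convex hull. For $\bar x\in\dom F$ and an outer facet normal $w$ of $D(\bar x)$, consider the problem
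\begin{equation}\tag{P($w$,$\bar x$)}\label{px}
 \text{maximize } w^Ty \;\text{ subject to }\; y\in F(x),\; D(x)\supseteq D(\bar x).
\end{equation}
It becomes a linear program when the inclusion is imposed on the vertices of $D(\bar x)$. As in \cite{LS}, a solution of \eqref{px} means the $x$-part of an optimal point. Let $\alpha(w,\bar x)$ be the optimal value and let $\beta(w,\bar x):=\max\{w^Ty\mid y\in D(\bar x)\}$. We call $w$, and also its facet, {\em improving} if $\alpha(w,\bar x)>\beta(w,\bar x)$.

We take phase 1 of \SetOpt{} to return, for each vertex $v$ of $\PP$, one point $x$ with $v\in F(x)$. These points form a pre-solution in the sense of \cite{LS}. Phase 2 starts a {\em run} at each of them. A run is a sequence of {\em passes} of the following form.
\begin{quote}
Compute the vertices and facets of the current value $D(\bar x)$, which we call an {\em iterate}. Scan the outer facet normals $w$, omitting directions already used in this run, and solve \eqref{px}. As soon as $w$ is improving, begin a new pass at the solution found. If no such $w$ occurs, end the run.
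\end{quote}
The transition to a new pass is an {\em improving step}. In \cite{LS}, the solution of a non-improving program overwrites the current point too. This does not alter the remaining programs of the pass. Its only effect is that the point finally returned can be another point whose value is the last iterate.

\begin{theorem}[L\"ohne and Schrage \cite{LS}]\label{th_ls}
\SetOpt{} computes a solution of every feasible and bounded instance. If the pre-solution has $k$ points, at most $k\cdot l$ linear programs are solved in phase 2.
\end{theorem}

Along a run, $\alpha(w,\cdot)$ does not increase and $\beta(w,\cdot)$ does not decrease. If $x'$ solves \eqref{px}, then $\beta(w,x')\ge\alpha(w,\bar x)\ge\alpha(w,x')$. So a direction which has been used, successfully or not, is never improving later on. Consequently, {\em each pass stops at the first improving facet in the scanning order}, if there is one.

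The algorithm leaves three choices open:
\begin{itemize}
\item[(C1)] the point $x$ with $v\in F(x)$ which is selected for a vertex $v$ of $\PP$;
\item[(C2)] the order in which the facets are scanned;
\item[(C3)] the solution of \eqref{px} which is selected.
\end{itemize}

\begin{definition}
Let $\dom F$ be bounded. The {\em lexicographic variant} of \SetOpt{} selects the lexicographically smallest point in {\rm(C1)} and {\rm(C3)}. In {\rm(C2)} it scales the inner normals $-w$ to maximum norm one and scans them in lexicographically increasing order.
\end{definition}

\begin{remark}
A lower bound on the number of improving steps needs some assumption on (C3). A run started at a solution of \eqref{px} ends at a minimizer whose value is at least as large. This minimizer solves \eqref{px} as well. If such a point happens to be selected, there is no further improving step. The role of (C2) is the subject of Section \ref{sec_random}.
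\end{remark}

\section{Binary counter and lower bound}\label{sec_counter}

Fix integers $d\ge k\ge2$ and set $a:=d-\lfloor\log_2d\rfloor$, so that $1\le a\le d-1$. The variables are, in this order,
\[ x=(u_1,\dots,u_d,\;\xi_0,\dots,\xi_{k-1}),\qquad
   y=(f_0,\dots,f_a,\;\zeta_1,\dots,\zeta_{k-1},\;z_0,\dots,z_d). \]
Thus $n\le2d$ and $q\le3d$. Let $C:=\R^q_+$. We use the abbreviations
\[ \mu_j:=\min\{u_j,z_j\},\qquad \varphi_0:=1-z_0-\xi_0,\qquad \varphi_j:=f_j\;\;(1\le j\le a), \]
and $j':=\min\{j-1,a\}$. The graph of $F$ is defined by
\begin{gather}
 0\le u\le\one,\qquad \xi\ge0,\qquad \xi_0+\dots+\xi_{k-1}=1, \label{c1}\\
 f_1,\dots,f_a\ge0,\quad z\ge0,\quad (f_0,\zeta)\ge\xi,\quad f_0+z_0\ge1, \label{c2}\\
 f_j+\mu_j\ge\varphi_{j-1}\qquad(j=1,\dots,a), \label{c3}\\
 u_j+z_j+\sum_{j'<h<j}\mu_h\ge\varphi_{j'}\qquad(j=1,\dots,d). \label{c4}
\end{gather}
An inequality with $r$ minima on its left hand side stands for $2^r$ linear inequalities. Conditions \eqref{c1} and \eqref{c2} amount to $3d+a+2k+4\le6d+3$ inequalities, and \eqref{c3} and \eqref{c4} to $3a+2^{d-a}-1\le4d-4$. Hence $m\le10d$, and all entries of $A$, $B$ and $b$ are $0$ or $\pm1$. The instance is bounded because $F(x)\subseteq\R^q_+$.

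The idea is that one unit of flow moves through the stages $1,\dots,d$. At a stage with $u_j=0$ it is charged to $z_j$ and has to go on. At a stage with $u_j=1$ it may either be charged to $z_j$ and leave, or go on without this charge. When $u_j$ changes from $0$ to $1$, the flow which was charged at stage $j$ can leave there. The later stages can therefore be reset without any loss.

We prepare the theorem by four lemmas. The first two describe $\gr D$ and $\PP$.

\begin{lemma}\label{lem_graph}
We have $y\in D(x)$ if and only if \eqref{c1}, \eqref{c2} and
\begin{align}
 \xi_0+z_0+\mu_1+\dots+\mu_j+f_j&\ge1 &&(j=1,\dots,a), \label{dA}\\
 \xi_0+z_0+\mu_1+\dots+\mu_{j-1}+u_j+z_j&\ge1 &&(j=1,\dots,d) \label{dB}
\end{align}
hold. In particular, $l\le(1+4/d)\,2^d+6d$.
\end{lemma}
\begin{proof}
Adding up inequalities from \eqref{c3} and \eqref{c4} gives \eqref{dA} and \eqref{dB} for $y\in F(x)$. Conditions \eqref{c2}, \eqref{dA} and \eqref{dB} are preserved when $y$ is increased, so they hold on $D(x)$.

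Conversely, let the conditions hold. For $j=1,\dots,a$, replace $f_j$ by $\max\{0,\varphi_0-\mu_1-\dots-\mu_j\}$. By \eqref{c2} and \eqref{dA}, this does not increase $f_j$. Now each right hand side $\varphi_h$ in \eqref{c3} and \eqref{c4} equals $0$ or $\varphi_0-\mu_1-\dots-\mu_h$. In the first case the inequality is trivial. In the second case, \eqref{c3} follows from the definition of the new $f_j$, and \eqref{c4} is \eqref{dB}. So the new point belongs to $F(x)$.

Conditions \eqref{dA} and \eqref{dB} stand for $2^{a+1}-2$ and $2^d-1$ linear inequalities. Since $2^{a+1}\le 2^{d+2}/d$, the bound on $l$ follows.
\end{proof}

Let $e^0,\dots,e^{k-1}$ be the unit vectors in the space of $\xi$. Define $v^0\in\R^q$ by $f_0=1$, and $v^i\in\R^q$, $1\le i<k$, by $z_0=\zeta_i=1$, all other coordinates being zero.

\begin{lemma}\label{lem_image}
The vertices of $\PP$ are $v^0,\dots,v^{k-1}$. If $x=(u,\xi)$ satisfies \eqref{c1}, then
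\[ v^i\in F(x)\iff v^i\in D(x)\iff\xi=e^i. \]
\end{lemma}
\begin{proof}
For $\xi=e^i$ and $y=v^i$, condition \eqref{c2} holds and all $\varphi_j$ vanish, so $v^i\in F(x)$. If $v^i\in D(x)$, then \eqref{c2} gives $\xi\le e^i$ and hence $\xi=e^i$.

Let $y\in F(x)$ and set $\lambda_0:=\min\{1,f_0\}\ge\xi_0$. Choose $\lambda_i\in[0,\xi_i]$, $1\le i<k$, with sum $1-\lambda_0$. As $1-\lambda_0\le z_0$, we have $\sum_i\lambda_iv^i\le y$. Thus $\PP=\conv\{v^0,\dots,v^{k-1}\}+C$. No $v^i$ can be omitted, because its $(f_0,\zeta)$-part is $e^i$.
\end{proof}

Now fix $i\in\{1,\dots,k-1\}$. For $u\in\{0,1\}^d$ we write
\[ D_u:=D(u,e^i),\qquad I_u:=\{0\}\cup\{j\mid u_j=1\},\qquad S_j:=\sum_{h\in I_u,\;h\le j}z_h. \]
For $h\in I_u\cup\{d+1\}$, let $p^h_u\in\{0,1\}^q$ have its ones exactly in the following coordinates: $\zeta_i$, all $f_j$ with $j<h$, all $z_j$ with $j<h$ and $j\notin I_u$, and $z_h$ if $h\le d$. In particular, $p_u^0=v^i$.

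\begin{lemma}\label{lem_value}
For $u\in\{0,1\}^d$, the value $D_u$ is described by the {\em bounds} $y\ge0$, $\zeta_i\ge1$ and by
\begin{align}
 S_j+f_j&\ge1 &&(j=0,\dots,a), \label{vA}\\
 S_j+z_j&\ge1 &&(j\in\{1,\dots,d\}\setminus I_u). \label{vB}
\end{align}
Each inequality \eqref{vB} defines a facet, and $D_u=\conv\{p^h_u\mid h\in I_u\cup\{d+1\}\}+C$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem_graph} with $\xi_0=0$. We have $\mu_h=0$ if $u_h=0$, and $\mu_h=\min\{1,z_h\}$ otherwise. Truncating nonnegative terms at $1$ does not affect whether their sum is at least $1$. Moreover, \eqref{dB} is trivial if $u_j=1$. This gives the description.

For $j\notin I_u$, set $z_j$ and the variables occurring in $S_j$ to zero and all other coordinates to one. This point violates only the inequality \eqref{vB} with index $j$. As $D_u$ is $q$-dimensional, that inequality defines a facet.

The point $p_u^h$ belongs to $D_u$: for $j\ge h$ it has $S_j=1$, and for $j<h$ the second term in \eqref{vA} and \eqref{vB} is one. Conversely, let $y\in D_u$. Define $\lambda_0,\dots,\lambda_{d+1}\ge0$ with sum one by
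\[ \lambda_0+\dots+\lambda_j=\min\{1,S_j\}\qquad(j=0,\dots,d). \]
Then $\lambda_h=0$ for $h\notin I_u\cup\{d+1\}$. Consider the point $\sum_h\lambda_hp_u^h$. For $h\in I_u$, its $z_h$-coordinate is $\lambda_h\le z_h$. Its $f_j$-coordinates, and its $z_j$-coordinates for $j\notin I_u$, equal $\sum_{h>j}\lambda_h=\max\{0,1-S_j\}$. By the bounds, \eqref{vA} and \eqref{vB}, this point is componentwise at most $y$.
\end{proof}

\begin{lemma}\label{lem_step}
Let $u\in\{0,1\}^d$.
\begin{itemize}
\item[(i)] If $D(\tilde u,\tilde\xi)\supseteq D_u$, then $\tilde\xi=e^i$. No bound defines an improving facet of $D_u$.
\item[(ii)] If $\tilde u\in[0,1]^d$ and $D(\tilde u,e^i)$ contains a point with $z_h=0$ for all $h\in I_u$, then $\tilde u\ge_\lex u$. This holds in particular if $D(\tilde u,e^i)\supseteq D_u$.
\item[(iii)] Let $u_j=0$ and $u^+:=(u_1,\dots,u_{j-1},1,0,\dots,0)$. Then $D_{u^+}\supseteq D_u$. The facet \eqref{vB} with index $j$ is improving, and $(u^+,e^i)$ is the lexicographically smallest solution of its linear program.
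\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $v^i\in D_u$, Lemma \ref{lem_image} gives $\tilde\xi=e^i$. The bounds hold on every value with this $\tilde\xi$.

(ii) Suppose that $\tilde u<_\lex u$ and let $j$ be the first index where the two vectors differ. Then $\tilde u_j<u_j=1$, so the given point has $z_0=z_j=0$. For $1\le h<j$ we have $\tilde u_h=u_h$, hence $\tilde u_h=0$ or $z_h=0$. Now \eqref{dB} reads $\tilde u_j\ge1$, a contradiction. For the last statement use the point $p_u^{d+1}$.

(iii) We have $p_u^h=p_{u^+}^h$ for $h<j$ and $p_u^h\ge p_{u^+}^j$ for $h>j$. Thus $D_{u^+}\supseteq D_u$ by Lemma \ref{lem_value}. The linear program minimizes $S_j+z_j$, which is the sum of the $z_h$ with $h\in I_{u^+}$. This sum is nonnegative on all values and at least one on $D_u$, and it vanishes at $p_{u^+}^{d+1}$. So the facet is improving and $(u^+,e^i)$ is a solution. By (i), and by (ii) applied to $u^+$, no solution is lexicographically smaller.
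\end{proof}

\begin{theorem}\label{th_main}
For all integers $d\ge k\ge2$ there is a feasible and bounded instance with $C=\R^q_+$, $n\le2d$, $q\le3d$, $m\le10d$ and all data in $\{-1,0,1\}$ which has the following properties.
\begin{itemize}
\item[(i)] The pre-solution has $k$ points, and $l\le(1+4/d)\,2^d+6d$.
\item[(ii)] The lexicographic variant of \SetOpt{} takes exactly $(k-1)(2^d-1)$ improving steps.
\item[(iii)] Each of its iterates has at most $5d$ facets and at most $d+2$ vertices, all of which belong to $\{0,1\}^q$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem_image}, phase 1 returns the points $(0,e^i)$, $0\le i<k$. With Lemma \ref{lem_graph} this proves (i). For all $u\in[0,1]^d$ we have $D(u,e^0)=v^0+C$, and no other value contains $v^0$. So the run from $(0,e^0)$ has no improving step.

Let $i\ge1$ and let the current iterate be $D_u$ with $u\in\{0,1\}^d$, $u\ne\one$. Let $j$ be the largest index with $u_j=0$, and let $\nu$ be the coefficient vector of \eqref{vB} with index $j$. We claim that $\nu$ is lexicographically smallest among the coefficient vectors in \eqref{vA} and \eqref{vB}. Those in \eqref{vA} have a one in an $f$-coordinate, where $\nu$ vanishes. The vector in \eqref{vB} with an index $h<j$ agrees with $\nu$ before the coordinate $z_h$. There it has a one, whereas $\nu$ has a zero. This proves the claim.

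By Lemma \ref{lem_step}(i) and (iii), $\nu$ belongs to the first improving facet, and the next iterate is $D_{u^+}$. Read as a binary number, $u^+$ is the successor of $u$. Hence the run reaches $D_\one$ after $2^d-1$ improving steps. It ends there by Lemma \ref{lem_step}(i) and (ii). This proves (ii). Statement (iii) follows from Lemma \ref{lem_value}, as there are at most $q+(a+1)+d\le5d$ facets.
\end{proof}

\begin{example}
For $d=3$, the run from $(0,e^1)$ visits $u=000,001,\dots,111$. Its seven improving programs minimize, in this order,
\begin{gather*}
 z_0+z_3,\quad z_0+z_2,\quad z_0+z_2+z_3,\quad z_0+z_1,\\
 z_0+z_1+z_3,\quad z_0+z_1+z_2,\quad z_0+z_1+z_2+z_3.
\end{gather*}
They correspond to the seven linear inequalities in \eqref{dB}. In general, a run meets all $2^d-1$ of these inequalities, but no iterate has more than $d$ of them as facets.
\end{example}

Letting $k=d$ tend to infinity, we obtain the following.

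\begin{corollary}
The bound $k\cdot l$ in Theorem \ref{th_ls} cannot be replaced by $c\cdot k\cdot l$ with a constant $c<1$. Nor can it be replaced by a polynomial in the encoding length of the input and the largest encoding length of the vertex and facet list of an iterate. Both statements remain true if only improving steps are counted.
\end{corollary}

\begin{remark}
In \cite{LS} it is proposed to skip a run if its vertex of $\PP$ already belongs to a value found earlier. By Lemma \ref{lem_image}, this never applies here. The method \cite[Algorithm 1]{L23b} uses equivalent linear programs, but it moves whenever the optimal $y$ lies outside the current value. With the lexicographic choices, the solution of a non-improving program at $D_u$ is the current point, by Lemma \ref{lem_step}(i) and (ii). So that method takes the same $2^d-1$ steps from $(0,e^i)$, $i\ge1$.
\end{remark}

We next replace the lexicographic rules by scores. This covers, for instance, sorting the normals by their angle to a reference direction and selecting points of least Euclidean norm.

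\begin{theorem}\label{th_smooth}
Let $d,k,n,q$ be as in the above construction. Let $\chi:\R^n\to\R$ and $\psi:\R^q\setminus\{0\}\to\R$ be nonconstant and continuously differentiable, with $\psi(\lambda w)=\psi(w)$ for $\lambda>0$. Suppose that \SetOpt{} minimizes $\chi$ in {\rm(C1)} and {\rm(C3)} and scans the outer normals by increasing $\psi$, with arbitrary treatment of ties. Then there are an affine bijection of $\R^n$ and a linear bijection of $\R^q$ which transform $F$ and $C$ into an instance on which it takes $(k-1)(2^d-1)$ improving steps. The iterates are the images of those in Theorem \ref{th_main}.
\end{theorem}
\begin{proof}
Choose $w^0\ne0$ and $w^1$ with $\nabla\psi(w^0)^Tw^1>0$. For small $\varepsilon>0$, the function $\theta\mapsto\psi(w^0+\theta w^1)$ is defined and strictly increasing on $[0,2^q\varepsilon]$. Let $\kappa:=(2^{q-1},\dots,2,1)^T$ and
\[ T_0\nu:=\nu_{z_0}w^0+\varepsilon(\kappa^T\nu)\,w^1, \]
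where $\nu_{z_0}$ is the $z_0$-coordinate of $\nu$. On the finitely many $\nu\in\{0,1\}^q$ with $\nu_{z_0}=1$, the number $\psi(T_0\nu)$ increases strictly with the lexicographic order. The same is true for an invertible matrix $T$ close to $T_0$. The map $y\mapsto-(T^T)^{-1}y$ turns an inner normal $\nu$ into the outer normal $T\nu$. All improving facets of $D_u$ occur in \eqref{vA} and \eqref{vB} and have $\nu_{z_0}=1$. They are therefore scanned in the same order as before.

Consider the finitely many polytopes $X\subseteq\dom F$ from which the lexicographic variant selects a point $x_X$ in phase 1 or in an improving step. For small $\delta>0$ and $c:=(1,\delta,\dots,\delta^{n-1})^T$, each $x_X$ is the unique minimizer of $c^Tx$ on $X$. As $X$ is a polytope, there is $\rho>0$ such that $c^T(x-x_X)\ge\rho\|x-x_X\|$ for all these $X$ and all $x\in X$. Choose $x^0$ with $\nabla\chi(x^0)\ne0$ and an invertible matrix $W$ with $W^T\nabla\chi(x^0)=c$. For small $\eta>0$, the gradient of $x\mapsto\chi(x^0+\eta Wx)/\eta$ is within distance $\rho/2$ of $c$ on the bounded set $\dom F$. By the mean value theorem, $x_X$ is the unique minimizer of this function on $X$. After the transformation $x\mapsto x^0+\eta Wx$, the algorithm thus selects the images of the points $x_X$.
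\end{proof}

The transformation preserves $m$, $k$, $l$ and the numbers of vertices and facets. No bound on the new coefficients is claimed, since they depend on $\chi$ and $\psi$.

\section{Simulation of circuits}

We now use the counter as a clock. The constraint $D(x)\supseteq D(\bar x)$ will carry the contents of a register from one step to the next.

Let $\Gamma:\{0,1\}^d\to\{0,1\}^d$, $d\ge2$, be given by a circuit of NAND gates, and let $\Gamma^t$ be its $t$-fold iterate. Take the instance of Section \ref{sec_counter} with $k=2$. We add two registers $\sigma^1,\sigma^0\in[0,1]^d$ and two copies of the circuit. Copy $\iota\in\{0,1\}$ has the input $\sigma^\iota$, and its vector of outputs is denoted by $\omega^\iota$. Each gate receives a variable $o\in[0,1]$. As usual in the simulation of circuits by linear programs, compare \cite{DLR}, it is tied to its inputs $o',o''$ by
\[ o\ge1-o',\qquad o\ge1-o'',\qquad o\le2-o'-o''. \]
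If $\sigma^\iota$ is binary, these inequalities determine all gate variables of copy $\iota$, and $\omega^\iota=\Gamma(\sigma^\iota)$. We also require
\begin{equation}\label{eq_write}
 \|\sigma^0-\omega^1\|_\infty\le u_d,\qquad\|\sigma^1-\omega^0\|_\infty\le1-u_d.
\end{equation}
The new decision vector $X$ consists of $u,\xi,\sigma^1,\sigma^0$ and the gate variables, in this order. We call it {\em admissible} if it satisfies \eqref{c1} and the conditions just listed.

With $t(u):=\sum_j2^{d-j}u_j$, define the affine functions
\[ c_0(u):=2^{d-1}-\tfrac12\bigl(t(u)-u_d\bigr),\qquad c_1(u):=2^{d-1}-\tfrac12\bigl(t(u)+u_d\bigr), \]
which map $[0,1]^d$ into $[0,2^{d-1}]$. Let $\gamma(X)\in[0,1]^{4d}$ have the entries
\[ 2^{-d}\bigl(c_\iota(u)+\sigma^\iota_j\bigr),\qquad 2^{-d}\bigl(c_\iota(u)+1-\sigma^\iota_j\bigr)\qquad(\iota=0,1;\;j=1,\dots,d). \]
For admissible $X$ we set
\begin{equation}\label{eq_ext}
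 \tilde F(X):=\{(g,y)\mid y\in F(u,\xi),\;g\ge0,\;g+(z_0+\xi_0)\one\ge\gamma(X)\},
\end{equation}
and $\tilde F(X):=\emptyset$ otherwise. The ordering cone is again the nonnegative orthant. The proof of Lemma \ref{lem_graph} lowers only $f_1,\dots,f_a$. Hence the values $\tilde D(X)$ are given by \eqref{eq_ext} with $D$ in place of $F$.

\begin{lemma}\label{lem_incl}
Let $X$ and $X'$ be admissible, with first components $(u,e^1)$ and $(u',\xi')$. Then $\tilde D(X')\supseteq\tilde D(X)$ if and only if $D(u',\xi')\supseteq D(u,e^1)$ and $\gamma(X')\le\gamma(X)$.
\end{lemma}
\begin{proof}
The projection of $\tilde D(X)$ to the $y$-space is $D(u,e^1)$, and likewise for $X'$. So either side of the equivalence implies $D(u',\xi')\supseteq D(u,e^1)$, and then $\xi'=e^1$ by Lemma \ref{lem_image}. Sufficiency is now clear. For necessity, let $y$ have $z_0=0$ and all other coordinates one. Then $(\gamma(X),y)\in\tilde D(X)\subseteq\tilde D(X')$, which gives $\gamma(X)\ge\gamma(X')$.
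\end{proof}

For $0\le t<2^d$, let $u^t\in\{0,1\}^d$ satisfy $t(u^t)=t$. Let $X_t$ be the admissible point with $u=u^t$, $\xi=e^1$ and
\[ (\sigma^1,\sigma^0)=\begin{cases}(\Gamma^t(0),\Gamma^{t+1}(0))&\text{if $t$ is even,}\\(\Gamma^{t+1}(0),\Gamma^t(0))&\text{if $t$ is odd.}\end{cases} \]

\begin{lemma}\label{lem_reg}
For $t<2^d-1$, the point $X_{t+1}$ is the unique $X$ with $u=u^{t+1}$ and $\tilde D(X)\supseteq\tilde D(X_t)$. For $t=2^d-1$, the point $X_t$ is the unique $X$ with $\tilde D(X)\supseteq\tilde D(X_t)$.
\end{lemma}
\begin{proof}
Let $X$ be admissible with $u=u^{t+1}$. By Lemmas \ref{lem_step} and \ref{lem_incl}, the inclusion holds if and only if $\xi=e^1$ and $\gamma(X)\le\gamma(X_t)$. If $t$ is even, the change from $u^t$ to $u^{t+1}$ leaves $c_0$ fixed and lowers $c_1$ by one. The inequality $\gamma(X)\le\gamma(X_t)$ then says exactly that $\sigma^0$ keeps its value $\Gamma^{t+1}(0)$. As $u_d=1$, condition \eqref{eq_write} gives $\sigma^1=\Gamma^{t+2}(0)$, and the gate variables are determined. If $t$ is odd, then $c_1$ stays fixed, $c_0$ drops by one and $u_d=0$, so the registers change roles.

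For $t=2^d-1$, the inclusion forces $u=\one$ and $\xi=e^1$ by Lemma \ref{lem_step}. Then $c_0$ and $c_1$ are both unchanged, and both registers keep their values.
\end{proof}

\begin{theorem}\label{th_pspace}
Computing the output of the lexicographic variant of \SetOpt{} is PSPACE-hard. This holds already for feasible and bounded rational instances in which the cone is the nonnegative orthant, the upper image has two vertices, and the vertex and facet lists of all iterates have encoding length polynomial in that of the input.
\end{theorem}
\begin{proof}
The instance \eqref{eq_ext} is constructed from $\Gamma$ in polynomial time. As $\gamma(X)\le\one$, Lemma \ref{lem_image} shows that its upper image has the two vertices $(0,v^0)$ and $(0,v^1)$, and that $(0,v^i)\in\tilde F(X)$ holds exactly for the admissible $X$ with $\xi=e^i$. The run for $(0,v^0)$ has a single iterate, which is a translate of the orthant. For $(0,v^1)$, phase 1 selects $u=0$ and $\sigma^1=0$, hence $X_0$.

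Let the current point be $X_t$ with $t<2^d-1$. The iterate is described by the inequalities of $D_{u^t}$ and by inequalities which involve $g$. The facet used in the proof of Theorem \ref{th_main} is still a facet, as one sees by adding $g=\one$ to the point in the proof of Lemma \ref{lem_value}. Its normal precedes all normals which involve $g$. So it is preceded only by bounds, and these are not improving.

By Lemma \ref{lem_reg}, $X_{t+1}$ is feasible for the program of this facet, and it attains the optimal value zero. Every solution has $u\ge_\lex u^{t+1}$ by Lemma \ref{lem_step}, and $X_{t+1}$ is the only one with equality. Thus the next point is $X_{t+1}$. By the second part of Lemma \ref{lem_reg}, the run returns $X_{2^d-1}$, whose register $\sigma^1$ contains $\Gamma^{2^d}(0)$.

Deciding the first bit of $\Gamma^{2^d}(0)$ is PSPACE-hard. Indeed, let $\Gamma$ be the transition map of a polynomially space-bounded deterministic machine which always halts. Encode the initial configuration by $0$, let halting configurations be fixed points, and let the first bit indicate acceptance.

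It remains to bound the size of $\tilde D(X_t)$. This set is described by $O(d)$ inequalities with coefficients $0,1$ and right hand sides in $2^{-d}\mathbb Z\cap[0,1]$. It consists of the pairs $(g,y)$ with $y\in D_{u^t}$ and $g_h\ge\max\{0,\gamma_h(X_t)-z_0\}$ for all $h$. The vector $\gamma(X_t)$ has at most four different entries. The hyperplanes $z_0=\gamma_h(X_t)$ cut $D_{u^t}$ into pieces on which the lower bound for $g$ is affine. At a vertex $(g,y)$, the vector $g$ equals this bound and $y$ is a vertex of a piece. So $y$ is a vertex of $D_{u^t}$ or a point where an edge of $D_{u^t}$ crosses one of the hyperplanes. Each edge joins two of the at most $d+2$ binary vertices or leaves one of them in a coordinate direction. Hence there are $O(d^2)$ vertices, with coordinates in $2^{-d}\mathbb Z\cap[0,1]$.
\end{proof}

\section{Random order}\label{sec_random}

We finally show that exponentially long runs through small values depend on the choice (C2). The {\em size} of an iterate is the least integer which bounds the number of its facets and the encoding length of each of its vertices. It is infinite if a vertex is irrational. For the standard estimates on encoding lengths used below we refer to \cite[Chapters 3 and 10]{Schrijver}.

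Let $h_Q$ denote the support function of a polytope $Q$. We need Minkowski's first inequality \cite[Section 7.2]{Schneider} in the following form. If $P,Q\subseteq\R^q$ are $q$-dimensional polytopes and $P$ has the facets $G_j$ with outer unit normals $w^j$, then
\begin{equation}\label{eq_mink}
 \frac1q\sum_jh_Q(w^j)\vol_{q-1}G_j\ge(\vol P)^{1-1/q}(\vol Q)^{1/q},
\end{equation}
and equality holds for $Q=P$.

\begin{lemma}\label{lem_vol}
In this situation, let $P\subseteq Q$ and
\[ \rho_j:=\frac{\bigl(h_Q(w^j)-h_P(w^j)\bigr)\vol_{q-1}G_j}{q\vol P}. \]
\begin{itemize}
\item[(i)] Every polytope $P'\supseteq P$ with $h_{P'}(w^j)\ge h_Q(w^j)$ has $\vol P'\ge(1+\rho_j)\vol P$.
\item[(ii)] We have $\sum_j\ln(1+\rho_j)\ge\frac1q\ln(\vol Q/\vol P)$.
\end{itemize}
\end{lemma}
\begin{proof}
Besides $P$, the polytope $P'$ contains a pyramid over $G_j$ of height $h_Q(w^j)-h_P(w^j)$ which lies beyond that facet. This gives (i). By \eqref{eq_mink}, we have $\prod_j(1+\rho_j)\ge1+\sum_j\rho_j\ge(\vol Q/\vol P)^{1/q}$, which is (ii).
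\end{proof}

\begin{theorem}\label{th_random}
There is a polynomial $\pi$ with the following property. Consider a run of \SetOpt{} on a feasible and bounded rational instance of encoding length $L$. Let each pass scan the facets in a uniformly random order, independent of the past. The starting point and the choices {\rm(C3)} are arbitrary. Then, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ the run has at most
\[ q\,s\,\bigl(\pi(L+s)+\ln(1/\varepsilon)\bigr) \]
improving steps, where $s$ is the largest size of its iterates. Each pass solves at most $s$ linear programs.
\end{theorem}
\begin{proof}
First fix an integer $s\ge1$, and call an iterate {\em small} if its size is at most $s$. As $C$ is pointed, $e:=Z\one$ satisfies $e^Tc>0$ for all $c\in C\setminus\{0\}$. Choose an integer $R$ of encoding length polynomial in $L+s$ such that $e^Ty<R$ for all $y$ of encoding length at most $s$. For $Y\subseteq\PP$ set $\bar Y:=\{y\in Y\mid e^Ty\le R\}$.

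We claim that there is a number $M\ge2$, with $\ln M$ bounded by a polynomial in $L+s$, such that
\begin{equation}\label{eq_M}
 \vol\bar\PP\le M,\qquad\vol\bar D\ge1/M,\qquad\vol\bar D'-\vol\bar D\ge1/M
\end{equation}
for every small iterate $D$ and every small iterate $D'\supsetneq D$. The set $\bar\PP$ is bounded, and the extreme values of its coordinates are optimal values of linear programs of polynomial length. This gives the first estimate. A vertex of the $q$-dimensional polytope $\bar D$ is a vertex of $D$, or it is the point where a ray from such a vertex in an extreme direction of $C$ meets the hyperplane $e^Ty=R$. So it has polynomial length, and the same holds for the volume of every simplex spanned by such points. One full-dimensional simplex of this kind lies in $\bar D$. Another one is spanned by a vertex of $D'$ outside $D$ and by $q$ vertices of a facet of $\bar D$ whose inequality it violates. This proves \eqref{eq_M}.

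Let $D_0,D_1,\dots$ be the iterates, and let $U_t$ be the union of all values which contain $D_t$. This is a polyhedron, namely $C$ plus the projection to the $y$-space of the feasible set of \eqref{px}. We have $D_t\subseteq D_{t+1}\subseteq U_{t+1}\subseteq U_t\subseteq\PP$, and the maximum of $w^Ty$ on $U_t$ is the optimal value $\alpha$. Set
\[ \Psi_t:=\ln\bigl(\vol\bar U_t/\vol\bar D_t\bigr) \]
if $D_0,\dots,D_t$ exist and are small, and $\Psi_t:=0$ otherwise. Then $0\le\Psi_{t+1}\le\Psi_t\le2\ln M$.

Condition on the history before the scan of $D_t$, and suppose that $\Psi_t>0$. Apply Lemma \ref{lem_vol} to $P=\bar D_t$ and $Q=\bar U_t$. The facets of $P$ are the truncated facets of $D_t$ and one facet in the hyperplane $e^Ty=R$. For the latter and for all non-improving facets, $\rho_j=0$. So the set $J$ of improving facets is nonempty, and $|J|\le s$. The pass stops at a uniformly distributed $j\in J$. Whichever solution is selected, we have
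\[ \Psi_{t+1}\le\Psi_t-\ln(1+\rho_j). \]
Indeed, if $D_{t+1}$ is small, it attains the optimal value $\alpha\ge h_Q(w^j)$ at a vertex, which lies in $\bar D_{t+1}$. Then Lemma \ref{lem_vol}(i) applies to $P'=\bar D_{t+1}$. Otherwise $\Psi_{t+1}=0$, and we apply Lemma \ref{lem_vol}(i) to $P'=Q$. By Lemma \ref{lem_vol}(ii), the conditional expectation of $\Psi_{t+1}$ is at most $(1-\frac1{qs})\Psi_t$. Therefore
\[ \mathbb E\,\Psi_t\le2\ln M\cdot\exp\bigl(-t/(qs)\bigr). \]

If $N\ge1$ and $D_0,\dots,D_N$ exist and are small, then \eqref{eq_M} gives $\Psi_{N-1}\ge\ln(1+M^{-2})\ge M^{-2}/2$. By Markov's inequality, this event has probability at most
\[ 4M^2\ln M\cdot\exp\bigl(-(N-1)/(qs)\bigr). \]
Choose $\pi$ such that always $\pi(L+s)\ge1+s+\ln(4M^2\ln M)$, and let $N$ be the least integer above the bound in the theorem. Then the probability is at most $\varepsilon\exp(-s)$. Summing over $s=1,2,\dots$ completes the proof.
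\end{proof}

On the binary counter, changing the order alone gives an exponential saving.

\begin{corollary}
On the instances of Theorem \ref{th_main}, let {\rm(C1)} and {\rm(C3)} be lexicographic and let the facets be scanned in random order. Then, with probability at least $1-\varepsilon$, the number of linear programs in phase 2 is bounded by a polynomial in $d$ and $\ln(1/\varepsilon)$.
\end{corollary}
\begin{proof}
We show that every improving step from a value $D_u$ with binary $u$ leads to another such value. Then Theorem \ref{th_random}, with $\varepsilon/k$ for each run, gives the result. For the facets \eqref{vB}, this is Lemma \ref{lem_step}(iii).

Consider \eqref{vA} with index $j$. If $j=0$ or $u_1=\dots=u_j=1$, this inequality holds on $D_\one$, which contains all values with $\xi=e^i$. So it is not improving. Otherwise let $h\le j$ be the largest index with $u_h=0$, and set $u^+:=(u_1,\dots,u_{h-1},1,0,\dots,0)$. The objective $S_j+f_j$ vanishes at $p_{u^+}^h$, so $(u^+,e^i)$ is a solution. Suppose that $(\tilde u,e^i)$ is a solution with $\tilde u<_\lex u^+$. Its value contains a point with $S_j+f_j=0$. If the first difference between $\tilde u$ and $u^+$ occurs before $h$, this point violates \eqref{dB}, as in the proof of Lemma \ref{lem_step}(ii). Otherwise it occurs at $h$, and \eqref{dA} with index $j$ reads $\min\{\tilde u_h,z_h\}\ge1$, which contradicts $\tilde u_h<1$. Hence the next iterate is $D_{u^+}$.
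\end{proof}

\end{document}
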